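# Radioactive Source Seeking under Arbitrary Unknown Shielding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obstacles can move the peak of a radiation field away from its source. This paper bounds the time that an aerial vehicle with a non-directional counter needs to localise a ground-level source of known activity, when the attenuating material below its minimum altitude $h$ is arbitrary and unknown. Let $R$ be the site width, let $\kappa\le1/10$ measure the radiation escaping upwards, and suppose $h\le R\sqrt\kappa$. Given a known uniform background and known, weak air attenuation, a descent-and-parallax strategy attains any accuracy $\varepsilon$. Its time is minimax optimal, up to absolute constants, for all sufficiently small $\varepsilon$ and, under moderate background, for coarse $\varepsilon$. Every fixed-altitude strategy has worst-case error at least of order $h/\sqrt\kappa$.

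## 1. Introduction

A lost gamma-ray source may lie under debris, between buildings, or inside a damaged container. Its radiation then reaches the airspace as an unknown pattern of beams and shadows. An Unmanned Aerial Vehicle (UAV) has to locate the source from this pattern, without a map of the obstructions and before its battery is exhausted.

Adaptive strategies with performance guarantees exist for simpler environments. Rolf et al. (2021) analyse successive elimination along a fixed path, given a known sensing model. Miller et al. (2026), motivated by large and obstructed sites, avoid a parametric fit by using Bayesian optimisation. Their GP-DUCB strategy adds a movement penalty to the method of Srinivas et al. (2012) and seeks the largest count rate at a fixed altitude. However, the identification of this maximum with the source relies on an unobstructed field, and their regret criterion does not measure the time to localisation.

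Obstructions are usually handled by modelling them. Hite and Mattingly (2019) infer a source position using an urban geometry model, and Bandstra et al. (2021) fit attenuation within a three-dimensional scene model. Surveys at several altitudes have also been used to refine hot spots (Wood et al., 2020). To our knowledge, no previous work bounds the localisation time uniformly over unknown shielding.

The structure that survives shielding is the behaviour of the field along rays from the source. Euler deconvolution in geophysics exploits such structure for smooth homogeneous fields (Thompson, 1982). The closest algorithmic precedent is Lee and Valiant (2016), who minimise measurable star-convex functions using Gaussian smoothing and ellipsoids. The reciprocal of a positive attenuated inverse-square field is star-convex, and we also use both tools. However, their method assumes nearly exact function values at unrestricted locations, with no travel cost. A UAV observes Poisson counts, must remain above the obstacles, and may receive no source radiation over most of the site.

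This paper gives upper and lower bounds for that setting. Let $u$ be the UAV speed, $\lambda$ the known unshielded count rate at unit distance, and $b$ the known background rate. Assume $\kappa\le1/10$, $h\le R\sqrt\kappa$, $\varepsilon\le R/10$ and known, weak air attenuation. The minimax localisation time is shown to be of order

$$
\frac{R}{u\sqrt\kappa}+\frac{R^2}{\lambda\kappa}+\frac{h^4}{\lambda\kappa^2\varepsilon^2}\Big(1+\frac{bh^2}{\lambda\kappa}\Big)\tag{1}
$$

for all sufficiently small $\varepsilon$. Under moderate background, the same holds when $\varepsilon\ge h^{3/2}(\kappa R)^{-1/2}$, or when counting is slower than flying. Corollary 1 gives the precise conditions. No continuity of the field is assumed. Changing altitude is essential: every fixed-altitude strategy, including GP-DUCB, has an error floor and needs travel quadratic in $R$.

Section 2 describes shielded radiation fields, and Section 3 formulates the problem. Section 4 constructs a measurement that is reliable for any beam pattern. Section 5 presents the strategy and its guarantee, Section 6 proves the lower bounds, and Section 7 concludes.

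## 2. Background

### 2.1 Radiation Fields under Shielding

Following Miller et al. (2026), the measurement is a photopeak count. We consider one gamma-ray line and treat absorbed or scattered photons as lost from the photopeak.

Write positions as $x=(y,z)\in\mathbb R^2\times[0,\infty)$. A source at $(q,0)$ produces the count rate

$$
\phi(x)=\frac{\lambda}{|y-q|^2+z^2}\exp\Big(-\int_{[(q,0),x]}\mu\,d\ell\Big).
$$

Below altitude $h$, the attenuation coefficient $\mu$ is an arbitrary Borel function with values in $[0,\infty]$. At and above altitude $h$, it equals a known constant $\mu_{\rm air}\ge0$.

Define the *profile* at altitude $z\ge h$ by $G_z(v)=z^2\phi(q+zv,z)/\lambda$. A fixed $v\in\mathbb R^2$ corresponds to a fixed ray from the source, so

$$
0\le G_h(v)\le\frac1{1+|v|^2},\qquad
G_z(v)=G_h(v)\,e^{-\mu_{\rm air}(z-h)\sqrt{1+|v|^2}}.\tag{2}
$$

Conversely, every Borel $G_h$ within these bounds occurs. It suffices to give $\mu$ a suitable constant value on each ray below altitude $h$.

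## 3. Problem Formulation

A *scene* is a pair $(q,\mu)$ with $q\in Q=[-R/2,R/2]^2$. It is *admissible* if

$$
\int_{|v|\le1}G_R(v)\,dv\ge\kappa.\tag{3}
$$

Up to an absolute factor, the integral is the fraction of photons emitted within $45^\circ$ of the vertical that reach altitude $R$. They may form one narrow beam, many beams, or a diffuse glow. Radiation outside this cone is unrestricted. Define

$$
V=\kappa^{-1/2},\qquad \bar R=RV,\qquad \bar h=hV.
$$

**Throughout, $0<\kappa\le1/10$ and $0<\bar h\le R$.**

The UAV starts at $(0,h)$, remains in $z\ge h$, and moves at speed at most $u$. It counts continuously, with Poisson intensity $b+\phi$ at its current position. A strategy may be adaptive and randomised. It knows $R,h,u,\lambda,b,\mu_{\rm air}$ and $\kappa$, but not the scene. Remark 1 removes the need to know $\kappa$.

Let $T^*(\varepsilon,\delta)$ be the infimum of the times by which some strategy returns $\hat q$ with $\Pr(|\hat q-q|\le\varepsilon)\ge1-\delta$ in every admissible scene. We take $0<\delta\le1/3$.

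Costs are expressed through

$$
\Psi(d)=\frac{d^2}{\lambda}+\frac{bd^4}{\lambda^2},\qquad
\Phi(d)=\frac du+\Psi(d).
$$

Here $\Psi(d)$ is the order of the counting time needed to detect an unshielded source at distance $d$. Note that $s\Phi(d)\le\Phi(sd)\le s^4\Phi(d)$ for $s\ge1$.

The symbols $C$ and $c$ denote positive absolute constants, which may change between occurrences. Constants in $O(\cdot)$ and $\asymp$ are also absolute. Operator and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$, and $W$ is a standard normal vector in $\mathbb R^2$.

## 4. Field Measurement with Random Rasters

Introduce the coordinates

$$
p=y/z,\qquad a=R/z,\qquad \theta=q/R.
$$

Then $v=p-a\theta$. As the UAV descends and $a$ increases, the profile brightens and translates with velocity $\theta$. Localising the source amounts to estimating this velocity. We call the plane at altitude $R/a$ *layer $a$*.

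A stationary measurement can easily miss a narrow beam. The basic measurement is therefore a short raster flight, called a *probe* at $(p,a)$.

Draw $\xi$ uniformly from the annulus $20V\le|\xi|\le40V$, and independently draw $\omega$ uniformly from $[0,1)$. The law of the line family

$$
\mathcal L=\{w\in\mathbb R^2:\xi\cdot w\in\omega+\mathbb Z\}
$$

is translation invariant. On layer $a$, the UAV flies the chords of $\mathcal L$ in the disc $|w-p|\le5$. It spends time $\tau z^2/|\xi|$ per unit length in the $w$-plane, where

$$
\tau=11000\,\Phi(zV)/z^2.
$$

A count received on a chord at $w$ is retained with a chosen probability $r(w)$. We take $r\equiv1$ except in Lemma 6. Let $n_c$ be the number of retained counts, and let $b_0$ be the known mean number of retained background counts. The probe returns

$$
Y=1-e^{\alpha b_0}(1-\alpha)^{n_c},\qquad \alpha=\frac{10}{\lambda\kappa\tau}.
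$$

For its analysis, put

$$
g(w)=r(w)G_z(w-a\theta)\mathbf 1\{|w-p|\le5\},\qquad
X=\frac1{|\xi|}\int_{\mathcal L}g\,d\ell .
$$

**Lemma 1.** *A probe respects the speed limit and takes time at most $C\Phi(zV)$, starting and ending at its centre. Moreover,*

$$
\mathbb E[Y\mid\mathcal L]=1-e^{-10X/\kappa},\qquad \mathbb E[Y^2\mid\mathcal L]\le C,
$$

$$
\mathbb EX=\int g,\qquad \operatorname{Var}X\le\frac{\kappa}{1000}\int g .
$$

*Proof.* The speed along a chord is $|\xi|/(\tau z)\le u$. There are at most $11|\xi|$ chords, each of length at most $10$, so they take time at most $110\tau z^2$. The connecting moves take time at most $CzV/u$.

The choice of $\tau$ gives $\alpha<1$ and $\alpha^2b_0\le110\alpha^2b\tau z^2\le1$. Given $\mathcal L$, the variable $n_c$ is Poisson with mean $\lambda\tau X+b_0$. Its generating function yields the stated conditional mean and

$$
\mathbb E[(1-Y)^2\mid\mathcal L]\le e^{\alpha^2b_0}\le e.
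$$

Let $\hat g(\xi)=\int g(w)e^{-2\pi i\xi\cdot w}dw$. For fixed $\xi$, the Fourier coefficients of $X$ as a function of $\omega$ are $\hat g(n\xi)$, $n\in\mathbb Z$. Hence $\mathbb EX=\int g$. The identities of Parseval and Plancherel give

$$
\operatorname{Var}X=\sum_{n\ne0}\mathbb E|\hat g(n\xi)|^2,\qquad
\mathbb E|\hat g(n\xi)|^2\le\frac{\int g^2}{1200\pi V^2n^2}.\tag{4}
$$

Summing and using $0\le g\le1$ proves the variance bound. ∎

The calculation in (4) follows the classical treatment of randomly placed lattices by Kendall (1948). It shows that $O(\kappa^{-1/2})$ lines suffice, whatever the shape of the beams.

Let $H(p,a)\in[0,1]$ be the mean output of a probe with $r\equiv1$. A *window* is a Gaussian distribution with centre $m$ and covariance $B^2$, where $B$ is symmetric positive definite. Its *brightness* is

$$
U(m,B,a)=\mathbb E\,H(m+BW,a).
$$

**Lemma 2.** *On layers $1\le a\le R/h$, the following hold.*

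1. *$U(m+t\theta,B,a+t)\ge U(m,B,a)$ for $0\le t\le R/h-a$.*
2. *$|U(m+x,B,a)-U(m,B,a)|\le|B^{-1}x|/2$.*
3. *In an admissible scene, $U(0,I,1)\ge0.97$.*
4. *If $U(m,B,a)\ge0.6$, then $|m-a\theta|\le100V$ and $\|B\|\le150V$.*

*Proof.* Part 1 follows from (2) and the translation invariance of $\mathcal L$. Part 2 is Pinsker's inequality for two Gaussians.

For part 3, let $|p|\le3$. The probe disc contains the unit disc about $\theta$, so $\int g\ge\kappa$. Lemma 1 and Chebyshev's inequality give $\Pr(X<\kappa/2)\le0.004$. Hence

$$
U(0,I,1)\ge0.996\,(1-e^{-5})(1-e^{-9/2})\ge0.97.
$$

For part 4, if $|p-a\theta|\ge100V$, then (2) gives

$$
H(p,a)\le\frac{10}{\kappa}\int g\le\frac{250\pi V^2}{(95V)^2}\le0.1.
$$

The window must therefore give probability at least $5/9$ to the disc of radius $100V$ about $a\theta$. A disc that excludes $m$ has probability at most $1/2$, which proves the first bound. Projection onto the long axis of the window gives $5/9\le200V/(\sqrt{2\pi}\|B\|)$, which proves the second. ∎

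**Lemma 3.** *Suppose $|m-a\theta|+\|B\|\le LV$ with $L\ge1$. Let $\chi(W)$ be $1$, an entry of $W$, or an entry of $I-WW^\top$, and let $\zeta,\beta\in(0,1/2]$.*

*(a) With probability at least $1-\beta$, a round trip from the window centre estimates $\mathbb E[\chi(W)H(m+BW,a)]$ to within $\zeta$ in time at most*

$$
CL\zeta^{-2}\log(1/\beta)\,\Phi(zV).
$$

*(b) There is $\zeta_0>0$, depending only on $L$ and the known parameters, such that $\Phi(zV)$ can be replaced by $\Psi(\bar h)$ whenever $\zeta\le\zeta_0$ and $h\le z\le2h$.*

*Both parts hold for any fixed retention function $r$, with the corresponding probe mean in place of $H$.*

*Proof.* (a) Draw $W$, probe at $m+BW$, and record $\chi(W)Y$. This has the required mean and a bounded second moment. The median-of-means estimator therefore needs $n=O(\zeta^{-2}\log(1/\beta))$ independent repetitions. The transit distance is at most $2zLV\sum_i|W_i|$. By the exponential Markov inequality, $\sum_i|W_i|\le Cn$ except with probability $\beta/2$.

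(b) Put $k=\lceil\bar h/(u\Psi(\bar h))\rceil$. Use $\tau=C\Psi(\bar h)/z^2$ with $C$ large, fly each raster with $k\tau$ in place of $\tau$, and assign each count uniformly to one of $k$ groups. The speed limit and the two inequalities for $\alpha$ in Lemma 1 still hold. One flight of duration $O(k\Psi(\bar h))$ thus gives $k$ conditionally independent probe outputs.

Generate $(W,\xi,\omega)$ as a continuous image of a uniform point of $(0,1)^5$. Divide this cube into $n=\ell^5$ equal cubes and draw one point independently from each. The average of all $nk$ values $\chi(W)Y$ is unbiased, with variance at most $(s_n+C/k)/n$. Here $s_n$ is the average variance of $\chi(W)(1-e^{-10X/\kappa})$ within a cube.

We claim that $s_n\to0$ uniformly over scenes, retention functions and the permitted windows. By (4), truncating the Fourier series of $X$ at order $n_0$ changes it by $O(1/n_0)$ in mean square, for every $W$. For fixed $n_0$, the truncated sums are equicontinuous in $(W,\xi,\omega)$ on compact sets. Indeed, $g$ is a fixed function bounded by one, restricted to a disc centred at $m+BW$, and $m$ and $B$ are bounded. The map $X\mapsto1-e^{-10\max(X,0)/\kappa}$ is bounded and Lipschitz, and $\chi(W)$ is square integrable. The claim follows.

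For small $\zeta$, we may therefore choose $n\asymp(k\zeta^2)^{-1}$ so that $s_n\le1/k$ and the variance is at most $\zeta^2/4$. Take the median of $O(\log(1/\beta))$ repetitions. The transit bound from (a) persists, because $\mathbb Ee^{\sum_i|W_i|}\le(\mathbb Ee^{|W|})^n$ by the arithmetic–geometric mean inequality. Since $zV/u\le2k\Psi(\bar h)$, the stated time follows. ∎

## 5. Source Seeking by Descent and Parallax

Let $a_0=R/(2h)$. The strategy first carries a bright window down to layer $a_0$, widening it along directions in which $\theta$ remains uncertain. It then reshapes the window so that measurements respond to displacement in every direction. Finally, it measures the displacement of the profile between two layers.

The last two steps draw on affine shape adaptation (Lindeberg and Gårding, 1997) and iterative image registration (Lucas and Kanade, 1981).

> **Algorithm 1: Descent and Parallax**
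>
> 1. Climb to altitude $R$ and set $(m,B)=(0,I)$.
> 2. Halve the altitude repeatedly, stopping at $2h$, and update $(m,B)$ as in Lemma 4.
> 3. If $\varepsilon\ge200\bar h$, return $\hat q=2hm$.
> 4. Reshape $B$ as in Lemma 5.
> 5. Refine $\hat\theta=m/a_0$ as in Lemma 6, and return $\hat q=R\hat\theta$.

### 5.1 Flight-Time Analysis

Each step is analysed on the event that all preceding applications of Lemma 3 succeed. If a step is undefined or exceeds its time bound, the strategy stops and returns an arbitrary point.

**Lemma 4 (Descent).** *Suppose $U(0,I,1)\ge0.96$. With probability at least $1-\delta/3$, a window with $B^2\succeq I$ and $U(m,B,a_0)\ge0.87$ is found in time $C\log(1/\delta)\Phi(\bar R)$.*

*Proof.* Let $\eta_j=1/(100j^2)$. Stage $j$ starts on layer $a=2^{j-1}<a_0$, with a window $(m,B)$ and a compact convex set $K\ni\theta$. We maintain $B^2\succeq I$ and

$$
|B^{-1}a(\theta'-\theta'')|\le80j\quad\text{for all }\theta',\theta''\in K,\tag{5}
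$$

$$
U(m,B,a)\ge0.96-5\sum_{i<j}\eta_i\ge0.87.\tag{6}
$$

These hold initially with $K=[-1/2,1/2]^2$.

*Measurements.* Put $t=\min(a,a_0-a)$, $\eta=\eta_j$ and $n=80j/\eta$. For $0\le i\le n$, define

$$
U_i(x)=U(m+x,B,a+it/n),\qquad D_i=(it/n)K.
$$

In the norm $|B^{-1}\cdot|$, the set $D_i$ has diameter at most $80j$. It therefore has an $(\eta/n)$-net of size polynomial in $j$. Estimate $U_i$ to within $\eta/(2n)$ on this net, and extend the estimates by nearest neighbour. By Lemma 2(2), the resulting functions satisfy $|\hat U_i-U_i|\le\eta/n$ on $D_i$.

*Elimination.* Let $K^\circ$ consist of those $\theta'\in K$ for which

$$
\hat U_{i+1}(x+t\theta'/n)\ge\hat U_i(x)-2\eta/n
\quad\text{for all }i<n,\ x\in D_i.
$$

The left side is defined because $K$ is convex. Lemma 2(1) gives $\theta\in K^\circ$. Let $K'$ be the closed convex hull of $K^\circ$.

For any $\theta_1,\dots,\theta_n\in K^\circ$, chaining these inequalities yields

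$$
U_n\Big(\frac tn\sum_i\theta_i\Big)\ge U_0(0)-3\eta.
$$

By Carathéodory's theorem, each point $\theta'$ of the convex hull is a convex combination of three points of $K^\circ$. Round two of the weights down to multiples of $1/n$ and give the remainder to the third. By (5), this moves $t\theta'$ by at most $160j/n=2\eta$ in the norm $|B^{-1}\cdot|$. Lemma 2(2) and continuity now give

$$
U_n(t\theta')\ge U_0(0)-4\eta\quad\text{for all }\theta'\in K'.\tag{7}
$$

Thus every remaining velocity nearly preserves brightness, even if it is far from $\theta$.

*The next window.* Let $\mathbb D$ be the closed unit disc. John's theorem (John, 1948) gives a point $\bar\theta$ and a symmetric matrix $A\succeq0$ with

$$
\bar\theta+A\mathbb D\subset K'\subset\bar\theta+2A\mathbb D.
$$

This also holds if $K'$ is a segment or a point. Set

$$
m'=m+t\bar\theta,\qquad B'^2=B^2+\eta t^2A^2.
$$

Since independent Gaussians add,

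$$
U(m',B',a+t)=\mathbb E\,U_n\big(t(\bar\theta+\sqrt\eta AW)\big).
$$

The random velocity lies in $K'$ except with probability at most $e^{-1/(2\eta)}\le\eta$. By (7), the new brightness is at least $U_0(0)-5\eta$, which preserves (6).

If another stage follows, then $a+t=2t$. Differences of points of $K'$ lie in $4A\mathbb D$, and $\|B'^{-1}tA\|\le\eta^{-1/2}=10j$. The new left side of (5) is therefore at most $80j$, which preserves (5).

*Time.* By Lemma 2(4) and (5), all windows measured in stage $j$ satisfy Lemma 3 with $L=O(j)$. Their centres are within distance $O(j2^{-j}\bar R)$ of the source, which also bounds the travel between them. Divide a failure probability of $\delta/(8j^2)$ equally among the estimates. Their number and their inverse tolerances are polynomial in $j$, so stage $j$ takes time at most

$$
Cj^C\log(1/\delta)\Phi(2^{1-j}\bar R)\le Cj^C2^{-j}\log(1/\delta)\Phi(\bar R).
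$$

Summing over $j$ and adding the initial climb proves the lemma. ∎

The centre $m$ is now fixed. Put $\Lambda=\log V>1$ and $\gamma=10^{-4}$. For a shape $B$, define

$$
f(w)=H(m+Bw,a_0),\qquad
N=\mathbb E[f(W)(I-WW^\top)],\qquad
P=\gamma\Big(\frac I\Lambda+\frac BV\Big).
$$

The matrix $N$ is the negative Hessian of the brightness in the coordinates of the window. The next lemma makes it close to the known positive definite matrix $P$.

**Lemma 5 (Reshaping).** *Starting from the window of Lemma 4, with probability at least $1-\delta/3$, a shape satisfying*

$$
\|N-P\|\le\frac{\gamma}{10\Lambda},\qquad \|B\|\le150V,\qquad \|B^{-1}\|\le V^C
$$

*is found in time $C\Lambda^5\log(1/\delta)\Phi(\bar h)$.*

*Proof.* We increase the potential

$$
J(B)=U(m,B,a_0)+\gamma\Big(\frac{\log\det B}{\Lambda}+\frac{\operatorname{tr}B}{V}\Big),
$$

which is initially at least $0.87$. For symmetric $M$ with $\|M\|_F\le1/2$, let $B_M=(B(I+M)^2B)^{1/2}$. Then

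$$
\begin{aligned}
U(m,B_M,a_0)&=\mathbb Ef((I+M)W)=U(m,B,a_0)-\operatorname{tr}(NM)+O(\|M\|_F^2),\\
\log\det B_M&=\log\det B+\operatorname{tr}M+O(\|M\|_F^2),\\
\operatorname{tr}B_M&\ge\operatorname{tr}B+\operatorname{tr}(BM).
\end{aligned}
$$

The first line follows by differentiating the Gaussian density and using $0\le f\le1$. The third holds because $\operatorname{tr}B_M$ is the sum of the singular values of $B(I+M)$. Hence

$$
J(B_M)\ge J(B)+\operatorname{tr}((P-N)M)-C\|M\|_F^2.\tag{8}
$$

Let $\zeta=\gamma/(40\Lambda)$. At each step, use Lemma 3 to obtain a symmetric $\hat N$ with $\|\hat N-N\|_F\le\zeta$. If $\|P-\hat N\|_F\le3\zeta$, stop, in which case $\|P-N\|\le4\zeta$ as required. Otherwise replace $B$ by $B_M$, where

$$
M=c\zeta\,\frac{P-\hat N}{\|P-\hat N\|_F}.
$$

For small enough $c$, inequality (8) shows that $J$ increases by at least $c\zeta^2$.

The bound $\|B\|\le150V$ holds initially by Lemma 2(4), and it persists. Indeed, one step gives $\|B_M\|\le300V$, so the second term of $J(B_M)$ is at most $0.07$. The brightness is then at least $0.8$, and Lemma 2(4) restores the bound $150V$.

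It follows that $J\le1.07$, so there are $O(\Lambda^2)$ steps. Also, $J\ge0.87$ and $U\le1$ force $\det B\ge V^{-1/\gamma}$. Hence $\|B^{-1}\|=\|B\|/\det B\le V^C$. With the failure probability divided equally, each step takes time at most $C\Lambda^2\log(\Lambda/\delta)\Phi(\bar h)$. ∎

**Lemma 6 (Parallax).** *There is an absolute $c_0>0$ such that the following holds when $\mu_{\rm air}\bar h\le c_0$. Starting from the window of Lemma 5, with probability at least $1-\delta/3$, the source is localised to within $\varepsilon$ in time*

$$
C\log(1/\delta)\big(\Lambda^6+(\bar h/\varepsilon)^2\big)\Phi(\bar h).
$$

*Alternatively, time $T_0+C\log(1/\delta)(\bar h/\varepsilon)^2\Psi(\bar h)$ suffices, where $T_0$ depends on neither $\varepsilon$ nor the scene.*

*Proof.* Measure the error of an estimate by

$$
\nu(\hat\theta)=|PB^{-1}(\theta-\hat\theta)|.
$$

Since $P$ commutes with $B$, we have $\|BP^{-1}\|\le V/\gamma$. Therefore

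$$
|\theta-\hat\theta|\le V\nu(\hat\theta)/\gamma,\qquad \|P^{-1}\|\le\Lambda/\gamma.\tag{9}
$$

By Lemmas 2(4) and 5, the initial estimate $m/a_0$ has error at most $\nu_0=V^C/a_0$. We show how to pass from $\nu(\hat\theta)\le\nu_k=2^{-k}\nu_0$ to an estimate with error at most $\nu_{k+1}$.

Let $\sigma=c\Lambda^{-2}$ with $c$ small, and put

$$
t=\min(a_0,\sigma/\nu_k),\qquad a=a_0+t,\qquad x=tB^{-1}(\theta-\hat\theta).
$$

Layer $a$ has altitude $z\in[h,2h]$, and $|Px|\le t\nu_k$. On this layer, compensate for the shorter path through the air by using

$$
r(w)=\exp\Big(-\mu_{\rm air}(2h-z)\sqrt{1+|w-a\hat\theta|^2}\Big).
$$

Since $(2h-z)a=2ht$, equation (2) shows that $r(w)G_z(w-a\theta)$ agrees with $G_{2h}(w-a\theta)$ to within a factor $e^{\pm s}$, where

$$
s=2\mu_{\rm air}ht|\theta-\hat\theta|\le2\mu_{\rm air}\bar h\,t\nu_k/\gamma.
$$

Multiplying $X$ by such a factor changes $1-e^{-10X/\kappa}$ by at most $s$. A probe at $(m+t\hat\theta+Bw,a)$ therefore has mean within $s$ of $f(w-x)$.

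Let $F(x)=\mathbb E[Wf(W-x)]$. Differentiating the Gaussian density gives

$$
F(x)=F(0)+Nx+O(|x|^2).
$$

Apply Lemma 3, with the entries of $W$, to the window $(m+t\hat\theta,B)$ on layer $a$ and to $(m,B)$ on layer $a_0$. By (9), both have $L=O(1)$. Estimate each vector to within $t\nu_k/10$, and let $\Delta$ be the first estimate minus the second. Then

$$
|\Delta-Nx|\le t\nu_k/5+C\Lambda^2(t\nu_k)^2+C\mu_{\rm air}\bar h\,t\nu_k\le2t\nu_k/5,
$$

provided that $c$ and $c_0$ are small enough. Update

$$
\hat\theta'=\hat\theta+t^{-1}BP^{-1}\Delta.
$$

Lemma 5 and (9) give $|(P-N)x|\le|Px|/10$. Hence

$$
t\,\nu(\hat\theta')=|Px-\Delta|\le t\nu_k/10+2t\nu_k/5=t\nu_{k+1}.
$$

Stop at the first index $k_*$ for which $2\bar h a_0\nu_{k_*}/\gamma\le\varepsilon$. By (9), $|R\hat\theta-q|\le\varepsilon$.

There are $O(\Lambda)$ iterations with $t<a_0$, each with tolerance $\sigma/10$. Divide a failure probability of $\delta/6$ equally among them. They take total time at most $C\Lambda^6\log(1/\delta)\Phi(\bar h)$.

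Every other iteration $k<k_*$ has tolerance $a_0\nu_k/10\ge c2^{k_*-k}\varepsilon/\bar h$. Give it failure probability $2^{k-k_*}\delta/6$. These iterations take total time at most

$$
C(\bar h/\varepsilon)^2\Phi(\bar h)\sum_{i\ge1}4^{-i}\big(i+\log(1/\delta)\big).
$$

This proves the first bound.

For the second, move all iterations whose tolerance exceeds $\zeta_0$ into the first group. The size and cost of that group remain bounded independently of $\varepsilon$. Apply Lemma 3(b) to the remaining iterations. ∎

The three steps combine to give the main guarantee.

**Theorem 1 (Main Result).** *In the model of Sections 2 and 3, let $\kappa\le1/10$, $\bar h\le R$ and $\delta\le1/3$.*

*(a) For any $\mu_{\rm air}$ and any $\varepsilon\ge200\bar h$,*

$$
T^*(\varepsilon,\delta)\le C\log(1/\delta)\,\Phi(\bar R).
$$

*(b) If $\mu_{\rm air}\bar h\le c_0$, then for every $\varepsilon>0$,*

$$
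T^*(\varepsilon,\delta)\le C\log(1/\delta)\Big[\Phi(\bar R)+(\bar h/\varepsilon)^2\,\Phi(\bar h)\Big].
$$

*(c) If $\mu_{\rm air}\bar h\le c_0$, then with all other parameters fixed,*

$$
\limsup_{\varepsilon\to0}\varepsilon^2T^*(\varepsilon,\delta)\le C\log(1/\delta)\,\bar h^2\Psi(\bar h).
$$

*Proof.* Lemma 2(3) supplies the hypothesis of Lemma 4. By Lemma 2(4), the resulting window satisfies

$$
|2hm-q|=2h|m-a_0\theta|\le200\bar h,
$$

which proves (a).

For (b), add the times in Lemmas 4–6. The terms involving $\Lambda$ are absorbed because

$$
\Lambda^6\Phi(\bar h)\le CV\Phi(\bar h)\le C\Phi(V\bar h)\le C\Phi(\bar R).
$$

Part (c) follows from the second bound in Lemma 6. ∎

**Remark 1 (Unknown $\kappa$).** Condition (3) is used only to make the first window bright. If $\kappa$ is unknown, try $\kappa_i=10^{-i}$ for $i=1,2,\dots$. Estimate the corresponding $U(0,I,1)$ to within $0.005$, with failure probability $\delta/(4i^2)$. Run Algorithm 1, with failure probability $\delta/2$, for the first estimate that is at least $0.965$.

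If all estimates are accurate, the accepted brightness is at least $0.96$ and $\kappa_i\ge\kappa/10$. Theorem 1(b) therefore holds, after reducing $c_0$, with additional time $C\log(\log(1/\kappa)/\delta)\Phi(\bar R)$.

## 6. Lower Bounds

In this section, $\mu_{\rm air}R\le1/4$, so $G_R\ge0.7\,G_h$ on the unit disc. Put $\rho=\sqrt\kappa$. The following profiles obey the bounds in (2) and define admissible scenes for every $q\in Q$:

$$
\begin{aligned}
\text{pencil:}\quad&G_h(v)=\frac{\mathbf 1\{|v-v_0|\le\rho\}}{1+|v|^2},\qquad |v_0|\le\tfrac12,\\
\text{dim cone:}\quad&G_h(v)=\tfrac\kappa2\,\mathbf 1\{|v|\le1\},\\
\text{flat peak:}\quad&G_h(v)=\frac1{V^2+|v|^2}.
\end{aligned}
$$

Indeed, their integrals in (3) are all at least $0.7\pi\kappa/2>\kappa$. Each profile accounts for one term of (1).

**Theorem 2.** *Let $\kappa\le1/10$, $\bar h\le R$, $\mu_{\rm air}R\le1/4$ and $\varepsilon\le R/10$. Then*

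$$
T^*(\varepsilon,1/3)\ge c\Big[\frac{\bar R}{u}+\frac{\bar R^2}{\lambda}
+\mathbf 1\{\varepsilon\le\bar h/3\}\,(\bar h/\varepsilon)^2\Psi(\bar h)\Big].
$$

*Proof.* Consider a strategy with deadline $T$ and success probability at least $2/3$. Its *null run* is its run on background counts alone. Couple this with the actual run by using the same background counts and internal randomness. The two agree until the first source count.

If $q$ is uniform on $Q$, the null output succeeds with probability at most $\pi\varepsilon^2/R^2<0.04$. A source count must therefore occur with probability at least $0.6$.

*Travel.* Use the pencil, with $v_0$ independent of $q$ and uniform on the disc of radius $1/2$. At a point $(y,z)$ of the null path, put $v=(y-q)/z$. Averaging over $q$, or alternatively over $v_0$, gives

$$
\Pr(|v-v_0|\le2\rho)\le\min\Big(\frac{4\pi\rho^2z^2}{R^2},16\rho^2\Big)\le\frac{15\rho^2z}{R}.
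$$

At the starting point, this probability is at most $4\pi\kappa^2<0.13$.

While $|v-v_0|\le2\rho$, we have $|dv|\le\sqrt{1+|v|^2}\,d\ell/z\le2\,d\ell/z$, where $d\ell$ is path length. A path that starts outside this region and reaches the pencil must satisfy

$$
\int\mathbf 1\{|v-v_0|\le2\rho\}\,\frac{2\,d\ell}{z}\ge\rho.
$$

By Markov's inequality, the null path meets the pencil with probability at most $0.13+30uT/\bar R$. Hence $T\ge c\bar R/u$.

*Detection.* Use the dim cone. At every position, the source count rate averaged over $q$ is at most $\pi\lambda\kappa/(2R^2)$. Integration along the null path bounds the probability of any source count by $\pi\lambda T/(2\bar R^2)$. Hence $T\ge c\bar R^2/\lambda$.

*Resolution.* Suppose $\varepsilon\le\bar h/3$ and use the flat peak. Its field is

$$
\phi_q(y,z)=\frac{\lambda\exp\big(-\mu_{\rm air}(1-h/z)\sqrt{z^2+|y-q|^2}\big)}{V^2z^2+|y-q|^2}.
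$$

Throughout the airspace, $\phi_q\le\lambda/\bar h^2$ and $|\nabla_q\log\phi_q|\le1/\bar h+\mu_{\rm air}\le2/\bar h$.

Choose $q,q'\in Q$ at distance $3\varepsilon$. At any position, the Kullback–Leibler divergence per unit time between their count processes is at most

$$
\frac{(\phi_q-\phi_{q'})^2}{b+\phi_{q'}}
\le C\Big(\frac\varepsilon{\bar h}\Big)^2\frac{\phi_{q'}^2}{b+\phi_{q'}}
\le\frac{C(\varepsilon/\bar h)^2}{\Psi(\bar h)}.
$$

By the chain rule, the divergence between the two adaptive runs is at most $T$ times this bound. Their success events are disjoint, so their total variation distance is at least $1/3$. Pinsker's inequality gives $T\ge c(\bar h/\varepsilon)^2\Psi(\bar h)$.

The largest of the three lower bounds is at least their average. ∎

Call the background *moderate* if $b\bar R^4/\lambda^2\le\bar R/u+\bar R^2/\lambda$. The simulation parameters of Miller et al. (2026) give $\lambda\approx4.3\times10^4\ \mathrm{m^2\,s^{-1}}$, $b\approx3.07\ \mathrm{s^{-1}}$ and $u=1\ \mathrm{m\,s^{-1}}$. For these values, the background is moderate up to at least $\bar R=800$ m.

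**Corollary 1.** *Under the assumptions of Theorem 2, suppose also that $\mu_{\rm air}\bar h\le c_0$. Then*

$$
T^*(\varepsilon,1/3)\asymp\frac{\bar R}{u}+\frac{\bar R^2}{\lambda}+(\bar h/\varepsilon)^2\Psi(\bar h),
$$

*which is (1), in each of the following cases:*

1. *$\varepsilon$ is sufficiently small in terms of the other parameters;*
2. *the background is moderate and $\varepsilon\ge\bar h\sqrt{h/R}$;*
3. *the background is moderate and $\bar h/u\le\Psi(\bar h)$.*

*Proof.* Case 1 follows from Theorems 1(c) and 2.

Under moderate background, $\Phi(\bar R)\asymp\bar R/u+\bar R^2/\lambda$. The additional travel term $(\bar h/\varepsilon)^2\bar h/u$ in Theorem 1(b) is at most $\bar R/u$ in case 2, and at most $(\bar h/\varepsilon)^2\Psi(\bar h)$ in case 3. Finally, when $\varepsilon>\bar h/3$, the term omitted from Theorem 2 is at most $9\Phi(\bar R)$. ∎

The final result shows what is lost by remaining on one plane.

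**Theorem 3.** *Under the assumptions of Theorem 2, suppose that a strategy remains at one fixed altitude $z\ge h$, starting anywhere on that plane. If it attains accuracy $\varepsilon$ by time $T$ with probability at least $2/3$ in every admissible scene, then*

$$
\varepsilon\ge\frac{z}{2\sqrt\kappa},\qquad T\ge\frac{R^2}{7u\kappa\varepsilon}.
$$

*Proof.* Choose $q,q'\in Q$ at distance $d=\min(zV,R/4)$. On the flight plane, let $\phi^*$ be the pointwise maximum of their dim-cone fields.

The support of $\phi^*$ lies within horizontal distance $z+d$ of each source. The ratio of $\phi^*$ to the field of either source with no attenuation below $h$ is therefore at most

$$
\frac\kappa2\,e^{\mu_{\rm air}d}\big(1+(1+d/z)^2\big)
\le\frac{e^{1/16}}2\big(\kappa+(1+\sqrt\kappa)^2\big)<1.
$$

Each source can thus produce exactly $\phi^*$ on the plane, under suitable shielding. Both scenes are admissible, because their profiles dominate the dim cone.

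The observations in the two scenes have the same law, so $d\le2\varepsilon$. Since $2\varepsilon<R/4$, this gives $zV\le2\varepsilon$.

Now use the pencil with $v_0=0$ and $q$ uniform on $Q$. Its radius on the plane is $\rho z\le2\kappa\varepsilon\le R/50$. The null path has length at most $uT$, so the source positions whose pencil it meets have area at most $2\rho zuT+\pi\rho^2z^2$. Therefore

$$
\frac23\le\frac{4\kappa\varepsilon uT}{R^2}+\frac{\pi}{2500}+\frac{\pi}{100},
$$

which gives the time bound. ∎

## 7. Conclusions

Under the stated assumptions, a non-directional counter flown above arbitrary unknown shielding can localise a ground-level source to any accuracy. The shielding enters the time bounds only through the apparent distances $R/\sqrt\kappa$ and $h/\sqrt\kappa$. The bounds match up to absolute constants in the regimes of Corollary 1. At a fixed altitude, no amount of counting removes the worst-case error floor.

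The optimal time remains undetermined in three settings: coarse localisation under strong background, intermediate accuracies when flying is slower than counting, and sites much wider than the attenuation length of air. The constants in Algorithm 1 are large and have not been optimised, so a practical implementation requires further work. Multiple sources, unknown spatially varying background, and scattering into the photopeak lie outside the model.
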